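# Reconciling Fairness and Stability in Performative Prediction: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A model used in lending, hiring or recommendation changes the population on which it is later retrained. Recent work shows that a *performatively stable* (PS) mixture of models can be found with few deployments, however strong this feedback is. Existing retraining guarantees that combine stability with group fairness still require weak feedback. We determine what is possible without that requirement, for convex losses, $k$ groups and the worst-group loss. Fair and stable mixtures exist to any accuracy under every distribution map, and a factor $O(\log k)$ approximation takes $\widetilde O(kd)$ deployments in dimension $d$. Our main result shows that this factor is essentially optimal: for every $\eta>0$ and large $k$, **reaching the factor $(\log k)^{1-\eta}$ takes more than $2^{k^{1-\eta}}$ deployments**. The bound holds for every randomized algorithm, even when the feedback is Lipschitz and a single model that is exactly fair and stable exists.

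## 1 Introduction

Supervised learning treats the data distribution as given. Predictions about people rarely meet this assumption. Applicants adapt to a scoring rule, and users who are served badly leave, so each model shapes the data of its successor.

**Performative prediction** (PP) describes this loop by a map from the deployed model to the distribution it induces (Perdomo et al. 2020; Brown, Hod, and Kalemaj 2022). A model is **performatively stable** if it is optimal on its own induced distribution. Repeated retraining finds such a model when the feedback is weak, and the problem is intractable otherwise (Anagnostides et al. 2026). Farina and Perdomo (2026a,b) removed this obstacle by allowing a *mixture* of models. For convex losses in dimension $d$, they find a stable mixture with $\widetilde O(d)$ deployments under any distribution map.

Stability does not protect any particular group. Jin et al. (2024) showed that stable models can widen the loss gap between groups and drive minorities out of the system. They asked when, and by which algorithms, fairness and stability can be achieved together. Their mechanisms converge to a **Fair-PS solution** under a contraction condition, which tightens as the fairness penalty grows. Since stability alone no longer needs such a condition, one may hope that fair stability does not need it either.

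We answer this question for the worst-group loss. Call a mixture $C$-approximately Fair-PS if retraining on the population it induces cannot reduce the worst-group loss by more than a factor $C$. With $k$ groups and additive error $1/k$, our results are as follows.

| Factor $C$ | Number of deployments | Result |
|---|---|---|
| $1$ | $d\cdot 2^{O(k\log k)}$ suffice | Theorem 5.1 |
| $2\log(4k)$ | $\widetilde O(kd)$ suffice | Theorem 5.2 |
| $(\log k)^{1-\eta}$ | $2^{k^{1-\eta}}$ do not suffice, with $d\le k$ | Theorem 5.3 |

The best factor attainable with polynomially many deployments is therefore $(\log k)^{1-o(1)}$. In particular, no efficient mechanism guarantees any constant factor.

The two upper bounds combine known techniques, and the lower bound is our main contribution. Its closest relative is the tight logarithmic competitive ratio for online learning with vector costs (Kesselheim and Singla 2020). That bound does not transfer, because an online learner pays for every round. Our learner may experiment freely, discard failures and reweight the rest, and with enough deployments it reaches $C=1$. Query lower bounds for Brouwer fixed points (Hirsch, Papadimitriou, and Vavasis 1989; Rubinstein 2016) allow such experimentation, but they concern a single point with small error. We must exclude all mixtures, at an approximation factor that grows with $k$. App. A discusses further related work.

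Section 2 gives the background, and Section 3 shows that stability alone can be very unfair. Section 4 defines Fair-PS mixtures and presents our algorithm. Section 5 states the results and explains the lower bound. All proofs are in App. B.

## 2 Preliminaries

**Deployments.** Let $\Theta\subset\mathbb R^d$ be compact and convex. The loss $\ell(\theta;Z)\in[0,1]$ is convex and continuous in $\theta$. There are $k$ groups. A *deployment* of $\phi\in\Theta$ reveals the induced distribution $\mathcal D_s(\phi)$ of every group $s\in[k]$. In state-dependent PP, $\mathcal D_s(\phi)$ is the steady state reached when $\phi$ stays in use. The map $\mathcal D$ is unknown and otherwise arbitrary.

A *mixture* $\mu$ is a finitely supported distribution on $\Theta$. Write

$$
\mathcal L_s(\theta;\phi)=\mathbb E_{Z\sim\mathcal D_s(\phi)}\ell(\theta;Z),\qquad
\mathcal L_s(\theta;\mu)=\mathbb E_{\phi\sim\mu}\mathcal L_s(\theta;\phi),\qquad
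\mathrm{PR}_s(\mu)=\mathbb E_{\phi\sim\mu}\mathcal L_s(\phi;\phi).
$$

Thus $\mathrm{PR}_s(\mu)$ is the loss that group $s$ experiences, and $\mathcal L_s(\theta;\mu)$ is the loss that $\theta$ would have on the same data. Dropping the subscript gives the vector over groups. We write $\log$ for $\log_2$.

**Stable mixtures.** Let $\mathcal W=\{w\in\mathbb R^k_{\ge0}:\|w\|_1\le1\}$. A mixture is *$\delta$-stable for $w\in\mathcal W$* if

$$
w\cdot\mathrm{PR}(\mu)\le w\cdot\mathcal L(\theta;\mu)+\delta\qquad\text{for all }\theta\in\Theta .
$$

**Lemma 2.1 (Stability for fixed weights).** *For every $w\in\mathcal W$ and $\delta\in(0,1)$, a mixture that is $\delta$-stable for $w$ can be found with at most $n_\delta=\lceil 3d\ln(2/\delta)\rceil$ deployments.*

This is essentially the result of Farina and Perdomo (2026b). App. B.1 gives a short proof of the form we use.

## 3 Unfairness of stable solutions

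**Problem formulation.** We measure a vector of group losses by its largest entry, as in minimax fairness (Hashimoto et al. 2018; Martinez, Bertran, and Sapiro 2020; Diana et al. 2021). Under retention dynamics, this entry identifies the group most at risk of leaving. We also consider the *loss disparity*, the largest entry minus the smallest. The best worst-group loss available on the population induced by $\mu$ is

$$
\mathrm{OPT}(\mu)=\min_{\theta\in\Theta}\max_{s\in[k]}\mathcal L_s(\theta;\mu).
$$

**Stability can lose a factor of order $k$.** This happens even with equal weights and no feedback.

**Example 3.1.** Let $k\ge3$ and $\Theta=[0,1]$. Let $\mathcal L_1=\theta$, and $\mathcal L_s=2(1-\theta)/(k-1)$ for $s\ge2$. The only exactly stable solution for equal weights is $\theta=1$. It gives group 1 loss $1$, whereas $\mathrm{OPT}\le2/(k-1)$.

## 4 Finding Fair-PS mixtures

### 4.1 Fair-PS mixtures

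**Definition 4.1.** A mixture $\mu$ is *$(C,\delta)$-Fair-PS* if

$$
\max_{s}\mathrm{PR}_s(\mu)\le C\cdot\mathrm{OPT}(\mu)+\delta .
$$

For a single model and $(C,\delta)=(1,0)$, this is the Fair-PS solution of Jin et al. (2024) with the worst-group loss as the fair objective. For $k=C=1$, it is the stable mixture of Farina and Perdomo (2026a).

### 4.2 Repeated fair retraining can fail

**Example 4.2.** Let $\Theta=[0,1]$ and $n\ge1$, and set $\mathcal L_1(\theta;\phi)=\phi\,\theta^n$ and $\mathcal L_2(\theta;\phi)=(1-\phi)(1-\theta)^n$. Starting from $\phi=1$, repeated minimization of the worst-group loss alternates between $0$ and $1$. The uniform mixture of these iterates gives both groups loss $1/2$, while $\mathrm{OPT}=2^{-n-1}$. The ratio $2^n$ is unbounded even for two groups.

### 4.3 A cumulative re-weighting design

Our algorithm stabilizes a weighted loss, raises the weights of the groups that suffer, and never lowers a weight.

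> **Algorithm 1 (Cumulative re-weighting).** Set $w^{(1)}=\mathbf 1/k$ and $\delta'=\delta/(2\log(4k))$. For $t=1,2,\dots$, while $\|w^{(t)}\|_1<2$:
>
> 1. Use Lemma 2.1 to find $\mu_t$ that is $\delta'$-stable for $w^{(t)}/2$.
> 2. If $\mathrm{PR}(\mu_t)=0$, return $\mu_t$. Otherwise set $\alpha_t=1/\max_s\mathrm{PR}_s(\mu_t)$.
> 3. Set $w_s^{(t+1)}=w_s^{(t)}\big(1+\alpha_t\mathrm{PR}_s(\mu_t)\big)$ for every $s$.
>
> Return $\mu=\sum_t\alpha_t\mu_t\big/\sum_t\alpha_t$.

The step size follows Garg and Könemann (2007). Kesselheim and Singla (2020) use a similar reduction from vector losses to weighted losses online.

## 5 Theoretical analysis

We first show that fairness and stability are always compatible. Call $\Phi:\mathbb R^k\to\mathbb R$ a *fair objective* if it is convex, nondecreasing in each coordinate, and $1$-Lipschitz in $\|\cdot\|_\infty$. The maximum is one example. After rescaling, the group-level penalty of Jin et al. (2024), with fixed group shares and any strength, agrees with a fair objective on $[0,1]^k$.

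**Theorem 5.1 (Existence under arbitrary feedback).** *For every fair objective $\Phi$ and $\delta\in(0,1)$, at most $(9/\delta)^k n_{\delta/2}$ deployments yield a mixture with*

$$
\Phi(\mathrm{PR}(\mu))\le\min_{\theta\in\Theta}\Phi(\mathcal L(\theta;\mu))+\delta .
$$

*In particular, a $(1,\delta)$-Fair-PS mixture always exists. For $k=2$, one can be found with $O(d\log^2(2/\delta))$ deployments.*

The exponential dependence on $k$ disappears if we accept a logarithmic factor.

**Theorem 5.2 (Guarantee of Algorithm 1).** *For $\delta\in(0,1)$, Algorithm 1 returns a $(2\log(4k),\delta)$-Fair-PS mixture after at most $k\log(4k)\,n_{\delta'}$ deployments.*

Our main theorem shows that a substantially better factor brings the exponential dependence back.

**Theorem 5.3 (The logarithmic factor is necessary).** *Fix $\eta\in(0,1)$ and let $k$ be sufficiently large. There are a compact convex set $\Theta\subset\mathbb R^d$ with $d\le k$, a rescaled hinge loss of a linear predictor, and a finite family of distribution maps with the following properties.*

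1. *Every map in the family satisfies $\mathrm{TV}(\mathcal D_s(\phi),\mathcal D_s(\phi'))\le5\|\phi-\phi'\|_1$ and has a single model that is $(1,0)$-Fair-PS.*
2. *For every randomized algorithm that makes at most $2^{k^{1-\eta}}$ deployments, there is a map in the family on which its output is $\big((\log k)^{1-\eta},k^{-\eta}\big)$-Fair-PS with probability at most $2^{-k^{1-\eta}}$.*

The algorithm may use unlimited computation, and its output may contain any number of models that it never deployed. The failure can also be described in terms of loss disparity.

**Corollary 5.4.** *In part 2 of Theorem 5.3, the following holds with probability at least $1-2^{-k^{1-\eta}}$. On the population induced by the output, a minimax model either reduces the loss of every group, or reduces the loss disparity, by a factor of at least $\frac12(\log k)^{1-\eta}$.*

**Idea of the lower bound.** Each model encodes a weight vector on the groups. We design the loss so that retraining gains a large factor unless the relevant parts of the deployed weight vectors lie below one common vector of small total mass.

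The population holds a hidden sequence of random sets of groups $E_1,E_2,\dots$. It responds to a model by giving high loss to a few sets that the model underweights. Each deployment reveals at most one new set, so the learner cannot reach the end of the sequence. Any $r=(\log k)^{1-o(1)}$ of the sets share a group. It is therefore enough to find a list of $r$ sets such that every response to the mixture uses one of them. Their common group then suffers throughout.

The difficulty lies in keeping this list short. The natural response is the set that follows the last heavily weighted one. But a learner can hold many sets near the threshold of being heavy and trigger many different responses by small changes. We instead read off 128 versions of "the last heavy set", under successively weaker standards, and respond at canonical indices between them. A covering argument shows that a few points pierce all the intervals between consecutive versions. A recursion on binary prefixes turns those points into the required list.

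## 6 Conclusions & limitations

Under arbitrary feedback, fairness and stability can always be achieved together. With polynomially many deployments, however, the best guarantee for the worst-off group is a factor $(\log k)^{1-o(1)}$. A mechanism that promises more must use some structure in how the population responds.

A gap of $(\log k)^{o(1)}$ remains between our bounds. The lower bound is asymptotic, has very large constants, and uses strong feedback and additive error $k^{-\eta}$. The upper bounds count deployments with exact access to the induced distributions. They do not address samples or running time.

## References

Alon, N.; Kaplan, H.; Nivasch, G.; Sharir, M.; and Smorodinsky, S. 2008. Weak ε-nets and interval chains. *Journal of the ACM* 55(6).

Anagnostides, I.; Chauhan, R.; Panageas, I.; Sandholm, T.; and Yan, J. 2026. On the computational complexity of performative prediction. arXiv:2601.20180.

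Babichenko, Y. 2016. Query complexity of approximate Nash equilibria. *Journal of the ACM*.

Beimel, A.; Nissim, K.; and Stemmer, U. 2013. Private learning and sanitization: Pure vs. approximate differential privacy. *RANDOM*.

Brown, G.; Hod, S.; and Kalemaj, I. 2022. Performative prediction in a stateful world. *AISTATS*.

Bun, M.; Nissim, K.; Stemmer, U.; and Vadhan, S. 2015. Differentially private release and learning of threshold functions. *FOCS*.

Diana, E.; Gill, W.; Kearns, M.; Kenthapadi, K.; and Roth, A. 2021. Minimax group fairness: Algorithms and experiments. *AIES*.

Farina, G.; and Perdomo, J. C. 2026a. The stability of online algorithms in performative prediction. arXiv:2602.24207.

Farina, G.; and Perdomo, J. C. 2026b. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

Gao, R.; Roghani, M.; Rubinstein, A.; and Saberi, A. 2024. Hardness of approximate Sperner and applications to envy-free cake cutting. arXiv:2409.15713.

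Garg, N.; and Könemann, J. 2007. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*.

Hashimoto, T.; Srivastava, M.; Namkoong, H.; and Liang, P. 2018. Fairness without demographics in repeated loss minimization. *ICML*.

Hirsch, M.; Papadimitriou, C.; and Vavasis, S. 1989. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.

Jin, K.; Xie, T.; Liu, Y.; and Zhang, X. 2024. Addressing polarization and unfairness in performative prediction. arXiv:2406.16756.

Kesselheim, T.; and Singla, S. 2020. Online learning with vector costs and bandits with knapsacks. *COLT*.

Mannor, S.; Tsitsiklis, J.; and Yu, J. Y. 2009. Online learning with sample path constraints. *JMLR*.

Martinez, N.; Bertran, M.; and Sapiro, G. 2020. Minimax Pareto fairness: A multi objective perspective. *ICML*.

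Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.

Peet-Pare, L.; Hegde, N.; and Fyshe, A. 2022. Long term fairness for minority groups via performative distributionally robust optimization. arXiv:2207.05777.

Perdomo, J. C.; Zrnic, T.; Mendler-Dünner, C.; and Hardt, M. 2020. Performative prediction. *ICML*.

Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.

Somerstep, S.; Ritov, Y.; and Sun, Y. 2024. Algorithmic fairness in performative policy learning: Escaping the impossibility of group fairness. *FAccT*.

Zhang, X.; Khalili, M. M.; Tekin, C.; and Liu, M. 2019. Group retention when using machine learning in sequential decision making. *NeurIPS*.

## A Related works

**Performative prediction.** Perdomo et al. (2020) and Brown, Hod, and Kalemaj (2022) proved that retraining converges under contraction conditions. Anagnostides et al. (2026) showed that finding a single stable model beyond this regime is PPAD-complete and needs exponentially many queries. Mixtures escape their lower bound (Farina and Perdomo 2026a,b). Theorem 5.3 shows that mixtures offer no such escape once fairness is required.

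**Long-term fairness.** Hashimoto et al. (2018) and Zhang et al. (2019) studied how retention dynamics amplify disparities. Somerstep, Ritov, and Sun (2024) use a model of the population's response to steer it toward fairness. Peet-Pare, Hegde, and Fyshe (2022) and Jin et al. (2024) obtain fair and stable models when fair retraining is a contraction.

**Online learning with several objectives.** Mannor, Tsitsiklis, and Yu (2009) showed that the best feasible action in hindsight is an unattainable benchmark under adversarial constraints. Kesselheim and Singla (2020) proved that the optimal competitive ratio for the maximum of $k$ costs is $\Theta(\log k)$. Both lower bounds rely on decisions being irrevocable.

**Sources of the techniques.** Hiding a solution at the end of a long path is the standard approach to fixed-point lower bounds (Hirsch, Papadimitriou, and Vavasis 1989; Babichenko 2016; Rubinstein 2016). Gao et al. (2024) prove hardness for a different relaxation, which asks for a tiny simplex containing three colors. Revealing random objects one query at a time is familiar from Nemirovski (1994). Lemma B.1 is a deterministic adaptation of the recursion for private interior points (Beimel, Nissim, and Stemmer 2013; Bun et al. 2015). Lemma B.2 is a basic case of the interval-chain bounds of Alon et al. (2008), reproved in the form we need.

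## B Proofs for the theoretical results

We use the following form of the minimax theorem. For continuous convex functions $f_1,\dots,f_n$ on $\Theta$, there is a probability vector $q$ with $\min_\theta\max_i f_i(\theta)=\min_\theta\sum_i q_if_i(\theta)$.

### B.1 Proof of Lemma 2.1

Passing to the affine hull, assume that $\Theta$ has positive volume. Set $K_0=\Theta$. In round $t$, deploy the centroid $\phi_t$ of $K_{t-1}$ and define

$$
f_t(\theta)=w\cdot\big(\mathcal L(\theta;\phi_t)-\mathcal L(\phi_t;\phi_t)\big),\qquad K_t=\{\theta\in K_{t-1}:f_t(\theta)<0\}.
$$

The convex set $K_t$ misses $\phi_t$, so it lies in a half-space whose boundary passes through $\phi_t$. Such a half-space contains at most a $1-1/e$ fraction of the volume of $K_{t-1}$ (Grünbaum 1960). Stop when $\operatorname{vol}K_t<(\delta/2)^d\operatorname{vol}\Theta$. This takes at most $n_\delta$ rounds.

Suppose some $\theta$ had $f_t(\theta)\le-\delta$ in every round. Each $f_t$ is convex and at most $1$, so the final set would contain $(1-\delta/2)\theta+(\delta/2)\Theta$. This contradicts the stopping rule. Hence $\min_\theta\max_tf_t(\theta)\ge-\delta$. The minimax theorem gives weights on the $\phi_t$ that form a $\delta$-stable mixture. ∎

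### B.2 Proof of Theorem 5.1

Two facts follow from the definition. Convex combinations of mixtures that are $\delta$-stable for $w$ are $\delta$-stable for $w$. Also, a mixture that is $\delta/2$-stable for $u$ is $\delta$-stable for every $w$ with $\|w-u\|_1\le\delta/2$.

Take a $\delta/4$-net of $\mathcal W$ in $\|\cdot\|_1$ with at most $(1+8/\delta)^k$ points. For each net point $u$, compute a mixture $\mu_u$ that is $\delta/2$-stable for $u$. For $w\in\mathcal W$, let $\mu(w)$ combine the $\mu_u$ with weights proportional to $(\delta/2-\|w-u\|_1)_+$. Then $\mu(w)$ is $\delta$-stable for $w$, and $\mathrm{PR}(\mu(w))$ is continuous in $w$.

All subgradients of $\Phi$ lie in $\mathcal W$. By Kakutani's theorem, some $w$ satisfies $w\in\partial\Phi(\mathrm{PR}(\mu(w)))$. For $\mu=\mu(w)$ and every $\theta$,

$$
\Phi(\mathrm{PR}(\mu))-\Phi(\mathcal L(\theta;\mu))\le w\cdot\big(\mathrm{PR}(\mu)-\mathcal L(\theta;\mu)\big)\le\delta .
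$$

For $k=2$, let $\mu_u$ be $\delta/2$-stable for $(u,1-u)$, and let $\Delta(u)=\mathrm{PR}_1(\mu_u)-\mathrm{PR}_2(\mu_u)$. If $\Delta(0)\le0$, then $\mu_0$ is stable for weights concentrated on its worst-off group, so it is $(1,\delta)$-Fair-PS. The same holds for $\mu_1$ if $\Delta(1)\ge0$.

Otherwise, bisection finds $u,u'$ with $|u-u'|\le\delta/4$ and $\Delta(u)>0\ge\Delta(u')$. Some convex combination $\mu$ of $\mu_u$ and $\mu_{u'}$ gives both groups the same loss. It is $\delta$-stable for $(u,1-u)$, so that loss is at most $\mathrm{OPT}(\mu)+\delta$. ∎

### B.3 Proof of Theorem 5.2

Every round doubles some weight and at most doubles the others. Weights start at $1/k$ and stay below $4$, so there are at most $k\log(4k)$ rounds.

A mixture returned in step 2 has zero loss. Otherwise, let $\bar w$ be the final weight vector and let $\alpha=\sum_t\alpha_t$. Since $1+x\ge2^x$ on $[0,1]$,

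$$
\alpha\,\mathrm{PR}_s(\mu)\le\log(k\bar w_s)\le\log(4k)\qquad\text{for every }s.
$$

Let $\theta$ attain $\mathrm{OPT}(\mu)$. Stability and $w^{(t)}\le\bar w$ give

$$
\|\bar w\|_1-1=\sum_t\alpha_t\,w^{(t)}\cdot\mathrm{PR}(\mu_t)
\le\sum_t\alpha_t\big(\bar w\cdot\mathcal L(\theta;\mu_t)+2\delta'\big)
\le\alpha\big(\|\bar w\|_1\mathrm{OPT}(\mu)+2\delta'\big).
$$

Dividing by $\|\bar w\|_1\ge2$ gives $1/\alpha\le2(\mathrm{OPT}(\mu)+\delta')$. The first display now yields the claim. ∎

### B.4 Canonical points in chains

A *$c$-chain* is a sequence of integers $a_0\le\dots\le a_c$. Its *intervals* are $[a_{i-1},a_i]$ for $1\le i\le c$. A tuple $x=(x_1,\dots,x_c)$ *interlaces* the chain if $x_i\in[a_{i-1},a_i]$ for all $i$. A set *pierces* the chain if it meets every interval.

Call $(c,J,n)$ *feasible* if there are two maps:

- a map $f$ sending each $c$-chain $a$ in $\{0,\dots,J\}$ to an integer in $[a_0,a_c]$;
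- a map $g$ sending each nondecreasing $c$-tuple in $\{0,\dots,J\}$ to a subset of $\{0,\dots,J\}$ of size at most $n$;

such that $f(a)\in g(x)$ whenever $x$ interlaces $a$. The triple $(0,J,J+1)$ is feasible, with $f(a)=a_0$ and $g=\{0,\dots,J\}$.

**Lemma B.1.** *If $(c,H,n)$ is feasible and $J<2^H$, then $(2c+1,J,3n)$ is feasible.*

*Proof.* Let $f',g'$ be the given maps. A *cell of height $h$* is a set $\{i2^h,\dots,(i+1)2^h-1\}$. Its *marks* are its two endpoints and, if $h\ge1$, the first point of its right half. For $0\le y\le y'\le J$, let $\operatorname{ht}(y,y')\le H$ be the least height of a cell containing both. This quantity is monotone under inclusion of the intervals $[y,y']$.

Given a $(2c+1)$-chain $a$ and a nondecreasing $(2c+1)$-tuple $x$, put

$$
a'_i=\operatorname{ht}(a_{c-i},a_{c+1+i})\quad(0\le i\le c),\qquad
x'_i=\operatorname{ht}(x_{c+1-i},x_{c+1+i})\quad(1\le i\le c).
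$$

By monotonicity, $a'$ is a $c$-chain, and $x'$ interlaces $a'$ whenever $x$ interlaces $a$.

Let $h=f'(a')$, and let $D$ be the cell of height $h$ containing $a_c$. Since $h\ge a'_0$, the cell contains every integer of $[a_c,a_{c+1}]$. Some mark of $D$ lies in $[a_0,a_{2c+1}]$:

- If $h=0$, then $D=\{a_c\}$.
- If $h<a'_c$, then $D$ misses $a_0$ or $a_{2c+1}$, so one of its endpoints qualifies.
- If $h=a'_c\ge1$, then $a_0$ and $a_{2c+1}$ lie in different halves of $D$, so the third mark qualifies.

Let $f(a)$ be the least such mark. Let $g(x)$ consist of the marks in $\{0,\dots,J\}$ of all cells that contain $x_{c+1}$ and have height in $g'(x')$. If $x$ interlaces $a$, then $D$ is one of these cells. ∎

**Lemma B.2.** *Let $X$ be a set of $n\ge1$ integers and let $c\ge1$. There is a family $\mathcal F_c(X)$ of at most $n(1+\log n)^{c-1}$ nondecreasing $c$-tuples from $X$ with the following property. For every $(2^c-1)$-chain $a$ pierced by $X$, there are $x\in\mathcal F_c(X)$ and indices $i_1<\dots<i_c$ with $x_j\in[a_{i_j-1},a_{i_j}]$ for all $j$.*

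*Proof.* We use induction on $c$ and $n$. For $c=1$, take all points of $X$. For $c\ge2$, let $x^*\in X$ be a median, and let $X_-,X_+$ be the points strictly below and above it. Let $\mathcal F_c(X)$ consist of $\mathcal F_c(X_-)$, $\mathcal F_c(X_+)$, and the tuples of $\mathcal F_{c-1}(X)$ with $x^*$ inserted in sorted order. An empty set contributes no tuples.

A chain lying strictly on one side of $x^*$ is pierced by $X_-$ or $X_+$. Otherwise $x^*$ lies in one of its intervals. At least $2^{c-1}-1$ intervals precede that interval or at least that many follow it, and $\mathcal F_{c-1}(X)$ supplies the remaining points. The size of the family is at most

$$
n(\log n)^{c-1}+n(1+\log n)^{c-2}\le n(1+\log n)^{c-1}. \qquad ∎
$$

For $J\ge1$, define $J_0=J$ and $J_{i+1}=\lfloor\log J_i\rfloor+1$. Let $A=\binom{127}{7}$.

**Lemma B.3 (Canonical points).** *One can assign to each $127$-chain $a$ in $\{0,\dots,J\}$ a set $P(a)\subset[a_0,a_{127}]$ of at most $A$ integers so that the following holds. For every nonempty $X\subset\{0,\dots,J\}$, there is a set $Y\subset\{0,\dots,J\}$ with*

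$$
|Y|\le27(J_3+1)\,|X|\,(1+\log|X|)^6
$$

*that meets $P(a)$ for every chain $a$ pierced by $X$.*

*Proof.* Three applications of Lemma B.1, starting from $(0,J_3,J_3+1)$, show that $(7,J,27(J_3+1))$ is feasible. With the resulting maps, set

$$
P(a)=\{f(a_0,a_{i_1},\dots,a_{i_7}):1\le i_1<\dots<i_7\le127\},\qquad Y=\bigcup_{x\in\mathcal F_7(X)}g(x).
$$

If $X$ pierces $a$, Lemma B.2 gives an $x\in\mathcal F_7(X)$ that interlaces one of these subchains. ∎

### B.5 The hard instances

**Parameters.** Fix $\eta$ and put $m=\lceil2/\eta\rceil$. All asymptotics refer to $k\to\infty$. Let $T=\lfloor2^{k^{1-\eta}}\rfloor$ and $J=T+1$. Let $M=2^I$ be the largest power of two not exceeding $\log k/(\log\log k)^9$. Define

$$
Q=2M+1,\qquad \tau=\frac1{4MQ^{127}},\qquad
r=\Big\lceil27(J_3+1)(254M+1)\big(1+\log(254M+1)\big)^6\Big\rceil,
$$

$$
R=\lceil2r/\tau\rceil,\qquad N=\lfloor k/R^r\rfloor .
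$$

Each of $J_3$, $\log M$ and $\log R$ is $O(\log\log k)$. Hence $r\log R=O(\log k/\log\log k)$ and $N=k^{1-o(1)}$.

**Groups and hidden sets.** Index $d=NR^r\le k$ groups by $\Omega=[N]\times[R]^r$. The remaining groups are copies of one of these and play no further role. The set $\{b\}\times[R]^r$ is *block* $b$.

Draw $\chi_1,\dots,\chi_J$ independently and uniformly from $[R]^N$. Each outcome defines one map in our family. Let

$$
E_j=\big\{(b,\omega)\in\Omega:\chi_j(b)\in\{\omega_1,\dots,\omega_r\}\big\}\quad(j\le J),\qquad E_{J+1}=\emptyset,
$$

and write $E_F=\bigcup_{j\in F}E_j$. Any $r$ of the sets $E_1,\dots,E_J$ have a common element in every block.

**Witnesses.** View a vector $\nu\in\mathbb R^\Omega_{\ge0}$ as a measure. For $0\le u\le127$, a *$u$-witness* for $\nu$ is a set $F\subset[J]$ such that

$$
|F|\le Q^u,\qquad \nu(E_j)\ge\frac1{4Q^u}\ \text{ for all }j\in F,\qquad \nu(E_F)\ge128-u .
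$$

Let $a_u(\nu)$ be the largest value of $\min F$ over all $u$-witnesses, or $0$ if there is none. For $u<127$, every $u$-witness is a $(u+1)$-witness, so $a(\nu)$ is a $127$-chain.

If $a_u(\nu)>0$, let $F_u(\nu)$ be the lexicographically first witness attaining it. Let $\psi_u(\nu)$ be the restriction of $\nu$ to $E_{F_u(\nu)}$, scaled to total mass $128-u$. If $a_u(\nu)=0$, let $\psi_u(\nu)=0$. In both cases $\psi_u(\nu)\le\nu$. Finally, define

$$
W(\nu)=\bigcup_{p\in P(a(\nu))}E_{p+1}.
$$

Each $p\in P(a(\nu))$ is at least $a_0(\nu)$, so $\{p+1\}$ is not a $0$-witness and $\nu(E_{p+1})<128$. Therefore

$$
\nu(W(\nu))\le128A. \tag{1}
$$

Say that $\bar\nu$ *covers* $\nu$ if every $\psi_u(\nu)$ gives mass at most $1/4$ to the set $\{s:\nu_s>\bar\nu_s\}$.

**Lemma B.4 (A short list).** *For every $\bar\nu\ge0$ of total mass $M$, there is a set $Y\subset\{0,\dots,J\}$ with $|Y|\le r$ that meets $P(a(\nu))$ for every $\nu$ covered by $\bar\nu$.*

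*Proof.* Fix $u<127$. Consider the intervals $[a_u(\nu),a_{u+1}(\nu)]$, where $\nu$ is covered and $a_u(\nu)>0$. Suppose that $Q$ of them are pairwise disjoint, coming from $\nu_1,\dots,\nu_Q$ in left-to-right order. Put $G_t=F_u(\nu_t)$ and $H_t=\bigcup_{t'>t}G_{t'}$.

The set $H_t$ has at most $Q^{u+1}$ elements, and all of them exceed $a_{u+1}(\nu_t)$. Those $j\in H_t$ with $\nu_t(E_j)\ge1/(4Q^{u+1})$ therefore do not form a $(u+1)$-witness for $\nu_t$. The union of their sets has $\nu_t$-mass below $127-u$. The other elements of $H_t$ contribute at most $1/4$ in total. Thus

$$
\nu_t(E_{H_t})\le127-u+\tfrac14 .
$$

The measure $\psi_u(\nu_t)\le\nu_t$ has mass $128-u$ on $E_{G_t}$, so it has mass at least $3/4$ on $E_{G_t}\setminus E_{H_t}$. Since $\nu_t$ is covered, mass at least $1/2$ lies on points of this set where $\psi_u(\nu_t)\le\nu_t\le\bar\nu$. Hence $\bar\nu(E_{G_t}\setminus E_{H_t})\ge1/2$. These $Q$ sets are disjoint, which gives $M\ge Q/2$, a contradiction.

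A finite family of integer intervals with no $2M+1$ disjoint members is pierced by $2M$ points: repeatedly pick the smallest right endpoint of an unpierced interval. Do this for each $u<127$ and add the point $0$. The resulting set has at most $254M+1$ points and pierces $a(\nu)$ for every covered $\nu$. Now apply Lemma B.3. ∎

**Models and loss.** Let $U=(2k)^{1/(m+1)}$. Data points are vectors $Z\in\mathbb R^\Omega$ with $\|Z\|_1\le4$. Define

$$
\Theta=\Big\{\theta\in[1,U]^\Omega:\sum_s\theta_s^{-(m+1)}\le1\Big\},\qquad
\ell(\theta;Z)=\frac{(\langle Z,\theta\rangle-1)_+}{4U}\in[0,1].
$$

The set $\Theta$ is nonempty, compact and convex. For a positive vector $\xi$, write $\lambda^\xi_s=\xi_s^{-(m+1)}$.

**The population's response.** When $\phi$ is deployed, draw $\xi$ uniformly from the cube $\phi+[0,1/5]^\Omega$. Then $\lambda=\lambda^\xi$ has total mass at most $1$. Call a block *light* if its $\lambda$-mass is at most $2/N$. At least half of the blocks are light. Let $\Lambda$ be their union, and set $\nu^i=2^i\lambda\mathbf 1_\Lambda$ for $1\le i\le I$.

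With $K=128^2I$ and $B=1+128AI$, define

$$
v=\mathbf 1+\sum_{i=1}^I2^i\,\mathbf 1_{W(\nu^i)\cap\Lambda},\qquad
\pi=\frac1K\sum_{i=1}^I\sum_{u=0}^{127}\psi_u(\nu^i).
$$

These are Borel functions of $\xi$. Using (1), we have

$$
1\le v_s\le2M,\qquad \lambda\cdot v\le B,\qquad \|\pi\|_1\le1. \tag{2}
$$

Write $e_s$ for the standard basis vectors. With probability $v_s/(2M)$, a member of group $s$ has the data point

$$
Z=\frac{3e_s}{\xi_s}-\sum_{s'}\frac{\pi_{s'}e_{s'}}{\xi_{s'}},
$$

and otherwise $Z=0$. Averaging over $\xi$ defines $\mathcal D_s(\phi)$. With $\kappa=1/(8MU)$ and $\rho_s=\theta_s/\xi_s$, this gives

$$
\mathcal L_s(\theta;\phi)=\kappa\,\mathbb E_\xi\Big[v_s\,(3\rho_s-1-\pi\cdot\rho)_+\Big]. \tag{3}
$$

At $\theta=\phi$, every $\rho_s$ lies in $[5/6,1]$. Hence

$$
\mathcal L_s(\phi;\phi)\ge\frac\kappa2\,\mathbb E_\xi v_s\ge\frac\kappa2 . \tag{4}
$$

**What a deployment reveals.** Let $\widehat\Lambda_\phi$ be the union of the blocks whose $\lambda^\phi$-mass is at most $2^{m+2}/N$. Call $j\in[J]$ *visible from $\phi$* if $\lambda^\phi(E_j\cap\widehat\Lambda_\phi)\ge\tau$.

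**Lemma B.5.** *(i) If $j$ is not visible from $\phi$, then for every $\xi$ in the cube of $\phi$ and every $i$, the index $j$ belongs to no witness for $\nu^i$. (ii) For fixed $\phi$ and $j$, the probability over $\chi_j$ that $j$ is visible from $\phi$ is at most $\beta=\exp(-\tau^2N/2^{m+3})$.*

*Proof.* (i) We have $\lambda^\xi\le\lambda^\phi\le2^{m+1}\lambda^\xi$, so $\Lambda\subset\widehat\Lambda_\phi$. Thus $\nu^i(E_j)<M\tau=1/(4Q^{127})$.

(ii) The quantity $\lambda^\phi(E_j\cap\widehat\Lambda_\phi)$ is a sum of independent terms, one for each block of $\widehat\Lambda_\phi$. Each term lies between $0$ and the mass of its block, and the squares of these masses sum to at most $2^{m+2}/N$. The mean of the sum is at most $r/R\le\tau/2$. Hoeffding's inequality gives the bound. ∎

### B.6 Proof of Theorem 5.3

We first show that a mixture is far from Fair-PS unless the last hidden set is visible from a noticeable part of it. Put

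$$
C_0=\frac{M^{m/(m+1)}}{48B(12K)^m}=(\log k)^{m/(m+1)-o(1)} .
$$

**Lemma B.6.** *Fix any $\chi_1,\dots,\chi_J$. If $\mu$ gives probability at most $1/k$ to the models from which $J$ is visible, then*

$$
\mathrm{OPT}(\mu)\le\frac{\max_s\mathrm{PR}_s(\mu)}{C_0}+\frac1k .
$$

*Proof.* By the minimax theorem, there is a probability vector $q$ on $\Omega$ with $\mathrm{OPT}(\mu)=\min_\theta q\cdot\mathcal L(\theta;\mu)$. Define

$$
\bar\lambda=\tfrac12(q+\mathbf 1/d),\qquad \theta_s=\bar\lambda_s^{-1/(m+1)}.
$$

Then $\theta\in\Theta$. Apply Lemma B.4 to $\bar\nu=M\bar\lambda$ to obtain $Y$. Since $|Y|\le r$, each block $b$ contains a group $s_b$ that lies in $E_{p+1}$ for all $p\in Y\setminus\{J\}$.

Fix a model $\phi$ from which $J$ is not visible, and a point $\xi$ in its cube. Let $i^*$ be the least $i\in[I]$ for which $\bar\nu$ does not cover $\nu^i$, with $i^*=I+1$ if there is none.

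*Step 1: the groups $s_b$ have high loss.* We claim that

$$
\bar v:=\frac1N\sum_b v_{s_b}\ge2^{i^*-2}. \tag{5}
$$

For $i^*=1$ this follows from $v\ge\mathbf 1$. Otherwise $\nu=\nu^{i^*-1}$ is covered, so some $p\in Y$ lies in $P(a(\nu))$. By Lemma B.5(i), $p\le a_{127}(\nu)<J$. Hence every $s_b$ lies in $W(\nu)$, and $v_{s_b}\ge2^{i^*-1}$ for every light block $b$. This proves (5).

*Step 2: the model $\theta$ has low weighted loss.* Note that $\rho_s=(\lambda_s/\bar\lambda_s)^{1/(m+1)}$. Put $h=\pi\cdot\rho$. We claim that

$$
1+h\ge\frac1{4K}\Big(\frac M{2^{i^*}}\Big)^{1/(m+1)}. \tag{6}
$$

If $i^*=I+1$, the right side is below $1$. Otherwise some $\psi_u(\nu^{i^*})$ has mass above $1/4$ on groups with $2^{i^*}\lambda_s>M\bar\lambda_s$. These groups have $\pi$-mass above $1/(4K)$, and each has $\rho_s>(M/2^{i^*})^{1/(m+1)}$. This proves (6).

The term $(3\rho_s-1-h)_+$ is at most $3\rho_s$, and it vanishes unless $\rho_s>(1+h)/3$. Since $\bar\lambda_s=\lambda_s\rho_s^{-(m+1)}$, we get

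$$
\begin{aligned}
\sum_s\bar\lambda_sv_s(3\rho_s-1-h)_+
&\le3\Big(\frac3{1+h}\Big)^m\lambda\cdot v\\
&\le3B(12K)^m\Big(\frac{2^{i^*}}M\Big)^{m/(m+1)}\\
&\le12B(12K)^mM^{-m/(m+1)}\,\bar v=\frac{\bar v}{4C_0}.
\end{aligned}
$$

The second inequality uses (2) and (6). The third uses $2^{i^*m/(m+1)}\le2^{i^*}\le4\bar v$.

*Step 3: averaging.* Take the expectation over $\xi$. By $q\le2\bar\lambda$, (3) and (4),

$$
q\cdot\mathcal L(\theta;\phi)\le\frac{\kappa\,\mathbb E_\xi\bar v}{2C_0}\le\frac1{C_0N}\sum_b\mathcal L_{s_b}(\phi;\phi).
$$

Neither $\theta$ nor the groups $s_b$ depend on $\phi$. Average over $\phi\sim\mu$, bounding the left side by $1$ when $J$ is visible from $\phi$. This gives the lemma. ∎

**Proof of part 1.** The uniform distributions on the cubes of $\phi$ and $\phi'$ are within total variation distance $5\|\phi-\phi'\|_1$. The data depend on $\phi$ only through $\xi$, which gives the Lipschitz bound.

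Consequently, $\max_s\mathcal L_s(\theta;\phi)$ is jointly continuous, and it is convex in $\theta$. Its set of minimizers over $\theta$ is nonempty and convex, and has a closed graph as $\phi$ varies. Kakutani's theorem gives a fixed point, which is a $(1,0)$-Fair-PS model.

**Proof of part 2.** Let $\mathcal D^t(\phi)$ be the response obtained by allowing only witnesses contained in $[t-1]$. All chain entries are then at most $t-1$, so $\mathcal D^t(\phi)$ depends only on $\phi$ and $\chi_1,\dots,\chi_t$. By Lemma B.5(i), it equals $\mathcal D(\phi)$ whenever no index $j\ge t$ is visible from $\phi$.

Consider a modified run in which the algorithm's $t$-th deployment $\phi_t$ is answered by $\mathcal D^t(\phi_t)$. In this run, $\phi_t$ is independent of $\chi_t,\dots,\chi_J$, and the output $\mu$ is independent of $\chi_J$. Lemma B.5(ii) bounds the probabilities of two events:

- For some $t$, an index $j\ge t$ is visible from $\phi_t$. By a union bound, this has probability at most $J^2\beta$.
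- The output gives probability above $1/k$ to models from which $J$ is visible. By Markov's inequality, this has probability at most $k\beta$.

Since $1/\tau$ is polylogarithmic in $k$ and $N=k^{1-o(1)}$, we have $\beta=\exp(-k^{1-o(1)})$. Thus $(J^2+k)\beta\le2^{-k^{1-\eta}}$ for large $k$.

Outside these two events, the modified run coincides with the real run on the same random choices, and Lemma B.6 applies to its output. Put $C=(\log k)^{1-\eta}$ and $V=\max_s\mathrm{PR}_s(\mu)$. Since $1/(m+1)<\eta/2$, for large $k$ we have $C_0\ge2C$, and (4) gives $V\ge\kappa/2\ge k^{-\eta/2}$. Therefore

$$
C\cdot\mathrm{OPT}(\mu)+k^{-\eta}\le\frac V2+\frac Ck+k^{-\eta}<V. \tag{7}
$$

The success probability, averaged over $\chi_1,\dots,\chi_J$, is thus at most $2^{-k^{1-\eta}}$. The same bound holds for some fixed outcome. ∎

### B.7 Proof of Corollary 5.4

With the stated probability the output is not $(C,k^{-\eta})$-Fair-PS, so a minimax model gives every group loss below $V/C$. If $\min_s\mathrm{PR}_s(\mu)\ge V/2$, this model reduces every group's loss by a factor of at least $C/2$. Otherwise the loss disparity of $\mu$ exceeds $V/2$, while that of the minimax model is below $V/C$. ∎
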